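# A Short Proof of the Regret Bounds for Adversarial Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

Foster, Rakhlin, Sekhari and Sridharan (2022) showed that regret in adversarial decision making is governed, from above and below, by the Decision-Estimation Coefficient of the convex hull of the model class. We give short proofs of both directions. The upper bound comes from one supermartingale and one explicit estimator, half a log-likelihood, and does not pass through the Information Ratio. The lower bound comes from a two-point argument in which an elementary induction replaces the chain rule for Hellinger distance. Both bounds are sharper than the originals, and the characterization of learnability follows by substitution. We also make explicit a regularity condition for the minimax step of the upper bound, and show that the bound can fail without one.

## 1 Introduction

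How much regret must a learner suffer when an adversary picks a new environment from a known class in every round? Foster et al. (2022), henceforth FRSS, answered this question in a framework that contains structured bandits and episodic reinforcement learning. The governing quantity is the Decision-Estimation Coefficient (DEC) of Foster et al. (2021), evaluated on mixtures of models.

Their proof is indirect. The upper bound moves from an optimization objective to posterior distributions over decisions, then to an Information Ratio, and only then to the DEC. The lower bound combines an imported chain rule for Hellinger distance with a self-bounding argument for second moments.

**Contributions.** We show that these intermediate steps can be removed.

1. We prove the high-probability upper bound of FRSS, for the same algorithm and for adaptive adversaries, with better constants.
2. We prove their lower bound for expected regret alone, with no second-moment term and no logarithmic factor.

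Beyond elementary probability, the proofs use only Sion's minimax theorem and the Banach–Alaoglu theorem.

### 1.1 Problem Setting

The decision space $\Pi$ is finite, with $N=|\Pi|$. An outcome $z=(r,o)\in\mathcal Z=[0,1]\times\mathcal O$ consists of a reward and an observation. A *model* $M$ assigns a distribution $M(\pi)$ on $\mathcal Z$ to each decision $\pi$. We write $f^M(\pi)$ for the mean reward, $\pi_M$ for a maximizer of $f^M$, and
$$\mathsf{gap}^M(\pi)=f^M(\pi_M)-f^M(\pi).$$

The learner knows a class $\mathcal M$ of models. In round $t=1,\dots,T$, the learner uses the history to choose $p^t\in\Delta(\Pi)$, and the adversary uses it to choose $M^t\in\mathcal M$. The learner then draws $\pi^t\sim p^t$ and sees $z^t\sim M^t(\pi^t)$. An *oblivious* adversary chooses all its models in advance, possibly at random. The regret is
$$\mathbf{Reg}=\max_{a\in\Pi}\sum_{t=1}^T\mathbb E_{\pi\sim p^t}\big[f^{M^t}(a)-f^{M^t}(\pi)\big].$$

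### 1.2 Overview of Results

Let $D_{\mathsf H}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For $\gamma>0$, the DEC is
$$\mathsf{dec}_\gamma(\mathcal M,\bar M)=\inf_{p\in\Delta(\Pi)}\sup_{M\in\mathcal M}\mathbb E_{\pi\sim p}\big[\mathsf{gap}^M(\pi)-\gamma D_{\mathsf H}^2(M(\pi),\bar M(\pi))\big],$$
and $\mathsf{dec}_\gamma(\mathcal M)=\sup_{\bar M\in\mathcal M}\mathsf{dec}_\gamma(\mathcal M,\bar M)$. The *localized* DEC, $\mathsf{dec}_{\gamma,\varepsilon}(\mathcal M)$, is defined in the same way, with the supremum over $M$ restricted to models satisfying $f^M(\pi_M)\le f^{\bar M}(\pi_{\bar M})+\varepsilon$. As in FRSS, $\mathrm{co}(\mathcal M)$ is the set of finite mixtures of models in $\mathcal M$.

**Theorem (informal).** *For each $\gamma>0$, some algorithm achieves*
$$\mathbf{Reg}\lesssim T\cdot\mathsf{dec}_\gamma(\mathrm{co}(\mathcal M))+\gamma\log N$$
*with high probability. For every algorithm, some adversary forces*
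$$\mathbb E[\mathbf{Reg}]\gtrsim T\cdot\mathsf{dec}_{\gamma,\gamma/(16T)}(\mathrm{co}(\mathcal M))-O(T/\gamma).$$

**Our techniques.** For the upper bound, duality leaves us with one mixture model $M_a$ for each comparator $a$. We score $a$ by half the log-likelihood of the outcome under $M_a$. As the reference model we take $\sum_a q(a)M_a$, where $q$ is the *learner's* weight vector rather than the adversary's prior. With these two choices, a single use of Jensen's inequality bounds the algorithm's objective by the DEC objective.

For the lower bound, we focus on the difference between the optimal values of two models. If this difference is large, the algorithm has large regret in the better model. If it is small, the pair contributes little to the DEC.

| Step | FRSS | This paper |
|---|---|---|
| Objective to regret | Mirror descent bound, Donsker–Varadhan formula, martingale tail bound | One supermartingale |
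| Objective to DEC | Two minimax exchanges, a variational formula for Hellinger distance, Bayes' rule, the Information Ratio and its invariance under mixing | One minimax exchange and Jensen's inequality |
| Lower bound | Hellinger chain rule, second-moment change of measure, self-bounding argument | One induction and Markov's inequality |
| Learnability | A second lower bound and a localization lemma | Substitute $\gamma=16T$ |

### 1.3 Organization

Section 2 states the main results, and Section 3 compares the algorithm's objective with the DEC. Section 4 gives two examples concerning regularity. Sections 5 and 6 discuss earlier work and limitations. Proofs are in the appendix.

**Additional notation.** We write $x_+=\max\{x,0\}$. For a function $h$ on $\Pi$ and $p\in\Delta(\Pi)$, we write $h(p)=\mathbb E_{\pi\sim p}[h(\pi)]$.

## 2 Main Results

Theorems 2.1–2.3 correspond to the theorems with the same numbers in FRSS. The upper bound exchanges a minimum over functions on $\mathcal Z$ with a maximum over priors. We use the following condition for that exchange and for nothing else.

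**Assumption 2.1.** *One of the following holds.*

1. *Each $M(\pi)$ is supported on a countable set, which may depend on $M$ and $\pi$. In this case all subsets of $\mathcal Z$ are regarded as measurable.*
2. *The distributions $M(\pi)$ have densities with respect to a common $\sigma$-finite measure.*

FRSS state no such condition. They justify the exchange by continuity of expectations in the product topology on functions. This is valid in the first case, but fails for diffuse outcome distributions. Proposition 4.1 shows that their upper bound is false if no condition is imposed at all.

### 2.1 Upper Bound

Fix $\eta>0$. For $q,p\in\Delta(\Pi)$ and a measurable $g:\Pi\times\Pi\times\mathcal Z\to\mathbb R$, the high-probability Exploration-by-Optimization objective of FRSS is
$$\Gamma_q(p,g;a,M)=\mathbb E_{\pi\sim p}\Big[f^M(a)-f^M(\pi)+\frac1\eta\Big(\mathbb E_{z\sim M(\pi)}\sum_{b\in\Pi}q(b)\,e^{\eta\,(g(b;\pi,z)-g(a;\pi,z))/p(\pi)}-1\Big)\Big].$$
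It is affine in $M$. Its value is
$$\mathsf{exo}_\eta(\mathcal M)=\sup_q\,\inf_{p,g}\,\sup_{a\in\Pi,\,M\in\mathcal M}\Gamma_q(p,g;a,M).$$

> **Algorithm 1** ($\mathsf{ExO}^+$, from FRSS). Let $q^1$ be uniform on $\Pi$. In round $t$:
>
> 1. Choose $(p^t,g^t)$ to minimize $\sup_{a,M}\Gamma_{q^t}(p,g;a,M)$.
> 2. Play $\pi^t\sim p^t$ and observe $z^t$.
> 3. Set $q^{t+1}(a)\propto q^t(a)\exp\big(\eta\,g^t(a;\pi^t,z^t)/p^t(\pi^t)\big)$.

If the minimum is not attained, one minimizes to within an arbitrarily small $\xi>0$, which adds $\xi T$ to the bounds below.

**Theorem 2.1 (Main upper bound).** *Under Assumption 2.1, for every adaptive adversary and every $\delta\in(0,1)$, Algorithm 1 satisfies*
$$\mathbf{Reg}\le T\cdot\mathsf{dec}_{1/(2\eta)}(\mathrm{co}(\mathcal M))+\frac1\eta\log\frac{N^2}{\delta}$$
*with probability at least $1-\delta$. The same expression with $\delta=1$ bounds $\mathbb E[\mathbf{Reg}]$.*

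Since $\mathsf{dec}_\gamma$ is nonincreasing in $\gamma$, this implies the bound $T\cdot\mathsf{dec}_{1/(8\eta)}(\mathrm{co}(\mathcal M))+\frac2\eta\log(N/\delta)$ of FRSS.

The main step is the next lemma, which holds for every class. For $\alpha\in(0,1)$, let $K_\alpha$ be the set of pairs $(p,g)$ with $\min_\pi p(\pi)\ge\alpha/N$ and $|g|\le\eta^{-1}\log(1/\alpha)$.

**Lemma 2.1.** *For every $q\in\Delta(\Pi)$ and every family $(M_a)_{a\in\Pi}$ in $\mathrm{co}(\mathcal M)$, there is $(p,g)\in K_\alpha$ such that*
$$\Gamma_q(p,g;a,M_a)\le\mathsf{dec}_{1/(2\eta)}(\mathrm{co}(\mathcal M))+\alpha(2+N/\eta)\qquad\text{for all }a\in\Pi.$$

### 2.2 Lower Bound

The lower bound needs no regularity.

**Theorem 2.2 (Main lower bound).** *For every class $\mathcal M$, every algorithm, every $\gamma>0$ and every $0\le\varepsilon\le\gamma/(16T)$,*
$$\sup_{\text{oblivious adversaries}}\mathbb E[\mathbf{Reg}]\ \ge\ \frac T9\Big(\mathsf{dec}_{\gamma,\varepsilon}(\mathrm{co}(\mathcal M))-\frac{33}{\gamma}\Big).$$

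FRSS use the radius $\varepsilon_\gamma=\gamma/(4C(T)T)$ with $C(T)=c\log(\min\{T,V(\mathcal M)\})$. Here $c$ is a sufficiently large constant and $V(\mathcal M)\ge e$ is a likelihood-ratio bound, possibly infinite. For $T\ge2$ and $c\ge6$ we have $C(T)\ge4$, so $\varepsilon_\gamma\le\gamma/(16T)$. Moreover, $\gamma>\sqrt{2C(T)T}$ implies $33T/(9\gamma)<1.3\sqrt T$. Hence some oblivious adversary forces
$$\mathbb E[\mathbf{Reg}]\ \ge\ \frac T9\sup_{\gamma>\sqrt{2C(T)T}}\mathsf{dec}_{\gamma,\varepsilon_\gamma}(\mathrm{co}(\mathcal M))-2\sqrt T.$$
This implies their lower bound, which has the additional term $\sqrt{\mathbb E(\mathbf{Reg})_+^2}$ on the left. It also implies their corollary for sub-Chebychev algorithms, because the tail bound $\mathbb P((\mathbf{Reg})_+\ge x)\le R^2/x^2$ integrates to $\mathbb E[\mathbf{Reg}]\le2R$.

The proof uses one change of measure. For a fixed algorithm, let $\mathbb P^M$ be the law of the history when the model is $M$ in every round, and let $\mathbb E^M$ be the corresponding expectation.

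**Lemma 2.2.** *For any models $M,\bar M$ and any event $A$,*
$$\sqrt{\mathbb P^{\bar M}(A)}\le\sqrt{\mathbb P^M(A)}+\sqrt{\mathbb E^{\bar M}\sum_{t=1}^TD_{\mathsf H}^2\big(M(\pi^t),\bar M(\pi^t)\big)}.$$

### 2.3 Learnability

Let $\mathfrak M(\mathcal M,T)$ be the minimax expected regret against adaptive adversaries.

**Theorem 2.3.** *We have*
$$\frac T9\,\mathsf{dec}_{16T}(\mathrm{co}(\mathcal M))-\frac14\ \le\ \mathfrak M(\mathcal M,T)\ \le\ \inf_{\gamma>0}\big\{T\cdot\mathsf{dec}_\gamma(\mathrm{co}(\mathcal M))+4\gamma\log N\big\}.\tag{1}$$
*Consequently:*

1. *If $\gamma^\rho\,\mathsf{dec}_\gamma(\mathrm{co}(\mathcal M))\to0$ as $\gamma\to\infty$ for some $\rho>0$, then $\mathfrak M(\mathcal M,T)/T^\beta\to0$ for some $\beta<1$.*
2. *If $\lim_{\gamma\to\infty}\gamma^\rho\,\mathsf{dec}_\gamma(\mathrm{co}(\mathcal M))>0$ for all $\rho>0$, then $\mathfrak M(\mathcal M,T)/T^\beta\to\infty$ for all $\beta<1$.*

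*Only the right inequality in (1) and part 1 require Assumption 2.1. Both parts persist when $\Pi$ grows with $T$, provided $\log N=O(T^\kappa)$ for some $\kappa<1$ and the hypotheses hold uniformly in $T$.*

FRSS also require a model with constant mean reward, which is not needed here.

## 3 Connections Between Complexity Measures

Lemma 2.1 yields the right inequality below, which is the half used in Theorem 2.1. We include the left inequality to show that at most a factor of two is lost in the scale.

**Theorem 3.1.** *Under Assumption 2.1, for all $\eta>0$,*
$$\mathsf{dec}_{1/\eta}(\mathrm{co}(\mathcal M))\le\mathsf{exo}_\eta(\mathcal M)\le\mathsf{dec}_{1/(2\eta)}(\mathrm{co}(\mathcal M)).$$

Theorems 3.1 and 3.2 of FRSS give this comparison with scales $4/\eta$ and $1/(8\eta)$. Their Corollary 3.1 prints the first scale as $(4\eta)^{-1}$, which is a misprint for $4/\eta$.

## 4 Examples

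Assumption 2.1 covers countable classes, deterministic outcomes, finite outcome spaces and families of densities. We now look at two classes outside it.

### 4.1 Structured Bandits

The bandit examples of FRSS have no observations. They use the class $\mathcal M_{\mathcal F}$ of *all* models with rewards in $[0,1]$ whose mean reward function lies in a set $\mathcal F$. Our upper bound applies to this class too.

For $M\in\mathcal M_{\mathcal F}$, let $M^\circ$ be the Bernoulli model with the same means. These models form a subclass $\mathcal M^\circ$ satisfying Assumption 2.1. Extend any $g$ affinely from $r\in\{0,1\}$ to $r\in[0,1]$. Convexity of the exponential gives $\Gamma_q(p,g;a,M)\le\Gamma_q(p,g;a,M^\circ)$. Therefore
$$\mathsf{exo}_\eta(\mathcal M_{\mathcal F})\le\mathsf{exo}_\eta(\mathcal M^\circ)\le\mathsf{dec}_{1/(2\eta)}(\mathrm{co}(\mathcal M^\circ))\le\mathsf{dec}_{1/(2\eta)}(\mathrm{co}(\mathcal M_{\mathcal F})),$$
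which is all that the proof of Theorem 2.1 uses.

### 4.2 An Irregular Class

**Proposition 4.1.** *For each $T$ there is a class with $N=2T$ and Borel observation space $[0,1]^N$ such that $\mathsf{dec}_\gamma(\mathrm{co}(\mathcal M))\le1/\gamma$ for all $\gamma>0$, yet every algorithm has $\mathbb E[\mathbf{Reg}]\ge T/2$ against some oblivious adversary.*

An upper bound valid for all classes would give regret $O(\sqrt{T\log T})$ here, with our constants or with those of FRSS. So Assumption 2.1 cannot simply be deleted.

## 5 Related Work

**Upper bounds.** Exploration-by-Optimization is due to Lattimore and Szepesvári (2020). Its analysis by truncation and minimax duality comes from Lattimore and György (2021). From FRSS we take the objective $\Gamma$, the algorithm, and the idea of conditioning a prior on the comparator.

Half the log-likelihood ratio is a classical statistic for testing convex hypotheses, in the tradition of Le Cam (1973); see Goldenshluger et al. (2015). FRSS apply it to distributions over decisions. We apply it to outcomes and pair it with the reference model $\sum_aq(a)M_a$, which is what removes the Information Ratio.

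Xu and Zeevi (2023) and Liu et al. (2025) give concise analyses through the Algorithmic Information Ratio. These bound expected regret against a fixed comparator by Kullback–Leibler quantities, and so do not give the high-probability statement of Theorem 2.1. Our supermartingale is an exponentiated form of the telescoping of log-weights used there and in the standard analysis of exponential weights. Later uses of $\mathsf{ExO}^+$ include Chen et al. (2024), Erez et al. (2026), and Chen and Rakhlin (2025), who extend the comparison with the DEC to constrained adversaries under a compactness assumption.

**Lower bounds.** Choosing the alternative model against the algorithm's average play is due to Foster et al. (2021), and simulating a mixture by an i.i.d. adversary is due to FRSS. Lower bounds in expectation are already known for the constrained DEC (Foster et al., 2023; Glasgow and Rakhlin, 2023; Chen et al., 2024). Our contribution in Theorem 2.2 is therefore the proof, rather than the removal of tail conditions. Comparing two gap functions through the difference of optimal values is a key step of Glasgow and Rakhlin (2023), who combine it with a stopped algorithm. We need no modification of the algorithm.

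Lemma 2.2 is a one-sided substitute for the Hellinger chain rule. FRSS import that rule, with a logarithmic loss, from Foster et al. (2021). The version with an absolute constant (Foster et al., 2024, Lemma D.2), used by Chen et al. (2024), rests on a theorem of Jayram (2009). Controlling a likelihood ratio by conditional Hellinger distances is a classical idea from the theory of contiguity (Jacod and Shiryaev, 2003).

**Regularity.** Proposition 4.1 adapts a phenomenon known in hypothesis testing: without domination, separated convex hulls need not admit a test. See Larsson et al. (2026).

## 6 Discussion

Both halves of the FRSS theorem reduce to short computations with square roots of likelihood ratios. The arguments leave the two known gaps between the bounds in place: the upper bound carries a factor $\log N$, and the lower bound is localized. They also do not make Algorithm 1 efficient, since the estimator in Lemma 2.1 is explicit only once a prior is given.

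## A Preliminaries

For probability measures $P,Q$ and a measurable $\phi$ with values in $[0,1]$,
$$\int\sqrt{dP\,dQ}=1-\tfrac12D_{\mathsf H}^2(P,Q),\qquad|\mathbb E_P\phi-\mathbb E_Q\phi|\le\tfrac12\int|dP-dQ|\le D_{\mathsf H}(P,Q).\tag{2}$$
The last step is Cauchy–Schwarz.

**Sion's theorem** (Sion, 1958). Let $X,Y$ be convex subsets of topological vector spaces, with $X$ compact. Let $F:X\times Y\to\mathbb R$ be convex and lower semicontinuous in $x$, and concave and upper semicontinuous in $y$. Then $\inf_x\sup_yF=\sup_y\inf_xF$.

In our applications, $Y$ is a set of finitely supported priors with the $\ell^1$ norm, and $F(x,\cdot)$ is the expectation of a bounded function. The conditions in $y$ then hold automatically.

## B Technical Tools

**Proof of Lemma 2.2.** Let $m(\cdot\mid\pi)$ and $\bar m(\cdot\mid\pi)$ be the densities of $M(\pi)$ and $\bar M(\pi)$ with respect to their sum, and let $h(\pi)=D_{\mathsf H}^2(M(\pi),\bar M(\pi))$. Work under $\mathbb P^{\bar M}$, and set
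$$Y_t=\sqrt{\frac{m(z^t\mid\pi^t)}{\bar m(z^t\mid\pi^t)}},\qquad L_t=Y_1\cdots Y_t,\qquad L_0=1.$$
Let $\mathbb E_t$ condition on the first $t-1$ rounds and on $\pi^t$. Then $\mathbb E_tY_t=1-h(\pi^t)/2$ and $\mathbb E_tY_t^2\le1$. With $x=\min\{L_{t-1},1\}$,
$$\mathbb E_t(1-L_t)_+^2\le\mathbb E_t(1-xY_t)^2\le(1-x)^2+x\,h(\pi^t)\le(1-L_{t-1})_+^2+h(\pi^t).$$
By induction, $\mathbb E^{\bar M}(1-L_T)_+^2\le\mathbb E^{\bar M}\sum_th(\pi^t)$. Since $L_T^2$ is the likelihood ratio of the history, $\mathbb E^{\bar M}[\mathbf 1_AL_T^2]\le\mathbb P^M(A)$. Now take $L^2(\mathbb P^{\bar M})$ norms in the pointwise inequality $\mathbf 1_A\le\mathbf 1_AL_T+(1-L_T)_+$. ∎

## C Structural Results

Throughout this section, $D=\mathsf{dec}_{1/(2\eta)}(\mathrm{co}(\mathcal M))$. Taking $M=\bar M$ in the definition shows that $D\ge0$.

### C.1 Proof of Lemma 2.1

**Choice of $p$.** Let $\bar M=\sum_bq(b)M_b\in\mathrm{co}(\mathcal M)$. Take $p_0$ attaining $\mathsf{dec}_{1/(2\eta)}(\mathrm{co}(\mathcal M),\bar M)$ to within $\alpha$, and put $p=(1-\alpha)p_0+\alpha\cdot\mathrm{unif}(\Pi)$. Since gaps are at most $1$, every $a$ satisfies
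$$\mathbb E_{\pi\sim p}\Big[f^{M_a}(a)-f^{M_a}(\pi)-\frac1{2\eta}D_{\mathsf H}^2(M_a(\pi),\bar M(\pi))\Big]\le D+2\alpha.\tag{3}$$

**Choice of $g$.** Fix $\pi$. The measure $\nu=\sum_bM_b(\pi)$ has mass $N$. Let $m_a:\mathcal Z\to[0,1]$ be the $\nu$-density of $M_a(\pi)$, so that $\bar m=\sum_bq(b)m_b$ is the density of $\bar M(\pi)$. Define
$$s_a=\max\{\sqrt{m_a},\alpha\},\qquad g(a;\pi,z)=\frac{p(\pi)}\eta\log s_a(z).$$
Then $(p,g)\in K_\alpha$. We have $m_a/s_a\le\sqrt{m_a}$, and Jensen's inequality gives $\sum_bq(b)s_b\le\sqrt{\bar m}+\alpha$. So the exponential term in $\Gamma_q(p,g;a,M_a)$ is
$$\mathbb E_{z\sim M_a(\pi)}\sum_bq(b)\frac{s_b(z)}{s_a(z)}\le\int\sqrt{m_a}\,\big(\sqrt{\bar m}+\alpha\big)\,d\nu\le1-\tfrac12D_{\mathsf H}^2(M_a(\pi),\bar M(\pi))+\alpha N.$$
Substituting this into $\Gamma_q$ and applying (3) proves the lemma. ∎

### C.2 Proof of Theorem 3.1

**Upper bound.** Fix $q$ and $\alpha$. Let $\mu$ be a finitely supported prior on pairs $(a,M)\in\Pi\times\mathcal M$. Put $M_a=\mathbb E_\mu[M\mid a]\in\mathrm{co}(\mathcal M)$, choosing $M_a$ arbitrarily when $a$ has probability zero. Since $\Gamma_q$ is affine in the model, $\mathbb E_\mu\Gamma_q(p,g;a,M)=\mathbb E_\mu\Gamma_q(p,g;a,M_a)$. Sion's theorem and Lemma 2.1 give
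$$\inf_{(p,g)\in K_\alpha}\sup_{a,M}\Gamma_q=\sup_\mu\inf_{(p,g)\in K_\alpha}\mathbb E_\mu\Gamma_q\le D+\alpha(2+N/\eta).$$
Letting $\alpha\to0$ yields $\mathsf{exo}_\eta(\mathcal M)\le D$.

It remains to check the hypotheses of Sion's theorem. Let $\lambda$ be counting measure in the first case of Assumption 2.1, and the dominating measure in the second. In both cases $L^\infty(\lambda)=L^1(\lambda)^*$. Give each coordinate $g(b;\pi,\cdot)$ the weak-$*$ topology. Then $K_\alpha$ is convex, and it is compact by Banach–Alaoglu. On this set $\Gamma_q$ is uniformly bounded.

For $G=\eta(g(b;\pi,\cdot)-g(a;\pi,\cdot))$, the identity $e^y=\max_ue^u(1+y-u)$ gives
$$p(\pi)\,\mathbb E_{M(\pi)}\big[e^{G/p(\pi)}\big]=\max_{u\in L^\infty(\lambda)}\mathbb E_{M(\pi)}\big[e^u\big(G+(1-u)p(\pi)\big)\big].$$
The right side is a supremum of continuous affine functions of $(p,g)$, hence convex and lower semicontinuous. The same is true of $\mathbb E_\mu\Gamma_q$, which is an affine function of $p$ plus a finite nonnegative combination of such terms.

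**Lower bound (not used elsewhere).** Fix $v>\mathsf{exo}_\eta(\mathcal M)$, a model $\bar M\in\mathrm{co}(\mathcal M)$, and a finitely supported prior $\mu$ on $\mathrm{co}(\mathcal M)$. Let $q$ be the law of $\pi_M$ under $\mu$. Choose $(p,g)$ with $\Gamma_q\le v$ on $\Pi\times\mathcal M$, and hence on $\Pi\times\mathrm{co}(\mathcal M)$. For $p(\pi)>0$, put
$$\phi_a(z)=\frac{e^{\eta g(a;\pi,z)/p(\pi)}}{\sum_bq(b)e^{\eta g(b;\pi,z)/p(\pi)}},\qquad\text{so that}\quad\sum_aq(a)\phi_a=1.$$
The exponential term in $\Gamma_q$ is $\mathbb E_{M(\pi)}[1/\phi_a]$. By AM–GM and (2),
$$\mathbb E_{M(\pi)}[1/\phi_a]+\mathbb E_{\bar M(\pi)}[\phi_a]\ge2-D_{\mathsf H}^2(M(\pi),\bar M(\pi)).$$
Take $a=\pi_M$ and average over $M\sim\mu$. The second term on the left averages to $1$, so
$$\mathbb E_{M\sim\mu}\mathbb E_{\pi\sim p}\big[\mathsf{gap}^M(\pi)-\eta^{-1}D_{\mathsf H}^2(M(\pi),\bar M(\pi))\big]\le v.$$
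Sion's theorem with $X=\Delta(\Pi)$ now gives $\mathsf{dec}_{1/\eta}(\mathrm{co}(\mathcal M),\bar M)\le v$. ∎

**Remark C.1.** For fixed $(p,g)\in K_\alpha$, the map $q\mapsto\sup_{a,M}\Gamma_q$ is continuous. By compactness of $\Delta(\Pi)$, finitely many pairs suffice to achieve value below $D+\xi$ for all $q$. The learner's choice can therefore be made measurably.

## D Proofs for Main Results

### D.1 Proof of Theorem 2.1

Let $v=\mathsf{dec}_{1/(2\eta)}(\mathrm{co}(\mathcal M))$, increased by $\xi$ if the minimization is approximate. Write $\ell_t(a)=f^{M^t}(a)-f^{M^t}(p^t)$, and let $\mathbb E_t$ condition on everything before the draw of $\pi^t$, including $M^t$. The update rule says that
$$\frac{q^t(a)}{q^{t+1}(a)}=\sum_bq^t(b)\,e^{\eta\,(g^t(b;\pi^t,z^t)-g^t(a;\pi^t,z^t))/p^t(\pi^t)},$$
which is the sum appearing in $\Gamma_{q^t}$. By Theorem 3.1, $\Gamma_{q^t}(p^t,g^t;a,M^t)\le v$. Rearranging,
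$$\mathbb E_t\Big[\frac{q^t(a)}{q^{t+1}(a)}\Big]\le1+\eta(v-\ell_t(a))\le e^{\eta(v-\ell_t(a))}.$$
Hence
$$W_t(a)=\frac{\exp\big(\eta\sum_{s\le t}(\ell_s(a)-v)\big)}{q^{t+1}(a)}$$
is a nonnegative supermartingale with $W_0(a)=N$. Since $q^{T+1}(a)\le1$,
$$\mathbb E\,e^{\eta(\mathbf{Reg}-vT)}\le\sum_a\mathbb E\,W_T(a)\le N^2.$$
Markov's inequality gives the tail bound, and Jensen's inequality gives the bound in expectation. ∎

### D.2 Proof of Theorem 2.2

Let $TR$ denote the supremum in the statement, and let $\hat p=\frac1T\sum_tp^t$.

**Mixtures.** Given $M\in\mathrm{co}(\mathcal M)$, an oblivious adversary can draw $M^1,\dots,M^T$ independently from a mixing distribution for $M$. The history then has law $\mathbb P^M$, and $M^t$ is independent of $p^t$. Comparing with the fixed decision $\pi_M$ gives
$$0\le\mathbb E^M[\mathsf{gap}^M(\hat p)]\le R.\tag{4}$$

**Comparing two models.** Fix $\bar M\in\mathrm{co}(\mathcal M)$ and put $\bar p=\mathbb E^{\bar M}[\hat p]$. Take any $M\in\mathrm{co}(\mathcal M)$ with
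$$d:=f^M(\pi_M)-f^{\bar M}(\pi_{\bar M})\le\varepsilon.$$
Let $h(\pi)=D_{\mathsf H}^2(M(\pi),\bar M(\pi))$ and $H=h(\bar p)$. Since $\bar p$ is a candidate in the definition of the DEC, it suffices to prove
$$\mathsf{gap}^M(\bar p)-\gamma H\le9R+33/\gamma.\tag{5}$$

Rewards are part of the outcome, so (2) and Jensen's inequality give, for every $p\in\Delta(\Pi)$,
$$\big|\mathsf{gap}^M(p)-\mathsf{gap}^{\bar M}(p)-d\big|=\big|f^{\bar M}(p)-f^M(p)\big|\le\sqrt{h(p)}.\tag{6}$$
Apply (6) at $\bar p$. Using (4) for $\bar M$ and $\sqrt H\le\frac1{2\gamma}+\frac{\gamma H}2$, we get
$$\mathsf{gap}^M(\bar p)-\gamma H\le R+\frac1{2\gamma}+d-\frac{\gamma H}2.\tag{7}$$
This proves (5) if $d\le\gamma H/2$ or $d\le32/\gamma$.

**Change of measure.** Suppose instead that $d>\gamma H/2$ and $d>32/\gamma$. Let $A=\{\mathsf{gap}^M(\hat p)\ge d/2\}$. By (6), $\mathsf{gap}^M(\hat p)\ge d-\sqrt{h(\hat p)}$, so $h(\hat p)>d^2/4$ outside $A$. Markov's inequality gives
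$$\mathbb P^{\bar M}(A^c)\le\frac{4H}{d^2}<\frac8{\gamma d}<\frac14.$$
Also, $\mathbb E^{\bar M}\sum_th(\pi^t)=TH<2T\varepsilon/\gamma\le1/8$. Lemma 2.2 therefore gives
$$\sqrt{\mathbb P^M(A)}\ge\sqrt{3/4}-\sqrt{1/8}>1/2.$$
By (4), $R\ge\frac d2\,\mathbb P^M(A)\ge d/8$. Substituting $d\le8R$ into (7) proves (5). ∎

### D.3 Proof of Theorem 2.3

The right inequality in (1) is Theorem 2.1 with $\eta=1/(2\gamma)$. For the left inequality, apply Theorem 2.2 with $\gamma=16T$ and $\varepsilon=1$. Localization at radius $1$ is no restriction, because rewards lie in $[0,1]$.

For part 1, take $\gamma=T^{(1-\kappa)/(1+\rho)}$, with $\kappa=0$ when $\Pi$ is fixed. Then (1) gives $\mathfrak M(\mathcal M,T)=O(T^{(1+\rho\kappa)/(1+\rho)})$, and this exponent is less than $1$. For part 2, (1) gives $\mathfrak M(\mathcal M,T)=\Omega(T^{1-\rho})$ as $T\to\infty$, for every $\rho\in(0,1)$. ∎

## E Proofs for Examples

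**Proof of Proposition 4.1.** Let $\Pi=\{1,\dots,N\}$. For $a\in\Pi$ and $x\in[0,1]$, the model $M_{a,x}$ pays reward $\mathbf 1\{\pi=a\}$. Its observation $o\in[0,1]^N$ has $o_a=x$, and the other coordinates are independent and uniform. Let $\mathcal M$ consist of all these models.

**The DEC is small.** Given $M,\bar M\in\mathrm{co}(\mathcal M)$, let $S$ be the finite set of values $x$ used by either mixture. For all $a$ and $\pi$, the event $\{o_a\in S\}$ has probability $f^M(a)$ under $M(\pi)$ and $f^{\bar M}(a)$ under $\bar M(\pi)$. Play $\pi=\pi_{\bar M}$, and let $u=D_{\mathsf H}(M(\pi),\bar M(\pi))$. By (2), $|f^M(a)-f^{\bar M}(a)|\le u$ for all $a$, so $\mathsf{gap}^M(\pi)\le2u$. Finally, $2u-\gamma u^2\le1/\gamma$.

**The regret is large.** The adversary draws $a$ and $x_1,\dots,x_T$ independently and uniformly, and plays $M^t=M_{a,x_t}$. The observations are then i.i.d. uniform and independent of $a$. Until it first plays $a$, the learner behaves as it would in a run with all rewards zero. That run is independent of $a$ and visits at most $T$ decisions. So the learner plays $a$ at some point with probability at most $T/N=1/2$, and
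$$\mathbb E[\mathbf{Reg}]=\sum_{t=1}^T\mathbb P(\pi^t\ne a)\ge T/2.\qquad∎$$
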